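# A short proof that competitive pricing on a line is NP-hard with two rival facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm opens and prices facilities at given sites on a line, against a rival whose prices are known. Each customer buys where price plus distance is smallest. Arbib, Pınar and Tonelli (2020) showed that maximizing the firm's utility is $\mathcal{NP}$-hard even with two rival facilities and no opening costs. We give a short, self-contained proof of this theorem by a reduction from Partition. One telescoping identity bounds the revenue of every price vector, so no structural analysis of optimal solutions is needed. Like the original proof, ours shows hardness in the ordinary, not the strong, sense.

*Keywords:* Pricing, Location, Sequential games, Computational complexity

## 1. Introduction

This paper concerns the complexity of a firm's best reply in a linear market. Firm A already sells a service at known places and prices. Firm B decides which of its candidate sites to open and what to charge at each. Customers then choose a facility and pay for their own travel.

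Arbib, Pınar and Tonelli (2020) give polynomial-time algorithms for the case in which Firm A has one facility. Their Theorem 13 shows that a second facility makes the problem $\mathcal{NP}$-hard, even without opening costs. Its proof reduces 0-1 Knapsack and determines the form of an optimal solution. This takes four lemmas (Lemmas 9–12), two propositions on customer assignments (Propositions 1 and 2), and the price formulae from the single-facility analysis.

We make two contributions:

(i) We prove the same theorem from one identity and two short lemmas (Theorem 3 of Section 4). The only outside result used is the $\mathcal{NP}$-completeness of Partition.

(ii) As a by-product, we compute the exact optimum of the constructed instances, and show that hardness does not depend on how customers break ties (Section 5).

The idea is to give the $k$-th gap between consecutive sites two *equally profitable* price drops, $(2k-1)a_k$ and $(2k+1)a_k$, where $a_k$ is the $k$-th number to be partitioned. Revenue then has an explicit upper bound. Reaching it requires every gap to use one of its two drops, and the drops to add up to $\sum_k 2ka_k$. This is the Partition condition.

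Section 2 discusses earlier work and Section 3 states the problem. Section 4 contains the whole proof, Section 5 the by-products, and Section 6 some closing remarks.

## 2. Literature review

Price competition on a line goes back to Hotelling (1929). With arbitrary access costs and no opening costs, the problem of Firm B is unit-demand envy-free pricing, which is $\mathcal{APX}$-hard (Guruswami et al., 2005). Vinci and Bilò (2014) prove $\mathcal{APX}$-hardness for a related fuel pricing problem on planar road networks.

Some neighbouring models are tractable. Chen, Ghosh and Vassilvitskii (2011) solve in polynomial time a metric model with both items and customers at every node. Bilenne and Meunier (2025) do so on a line, for a continuum of users, strictly convex access costs and an explicitly given finite set of prices.

The closest work is Section 6 of Arbib et al. (2020), the only earlier proof of the theorem that we know of. We take from it the layout of the instance: a chain of sites between two rival facilities of price zero, one customer per item, gap lengths that depend on both the size and the rank of the item, and one extra customer at the most expensive site. Writing revenue in terms of consecutive price differences also comes from that paper (its Eq. (8)).

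Reducing Partition through gadgets with two equally profitable pricings is likewise a known scheme. Briest and Krysta (2006) used it for the highway problem, in which customers buy subpaths of a path. What we add is a choice of distances that realizes this scheme in the present model, and a direct bound that replaces the study of optimal solutions.

## 3. General assumptions and problem statement

Let $F_A$ be the set of facilities of Firm A, $F_B$ the set of candidate sites of Firm B, and $C$ a finite set of unit-demand customers. Site $j$ lies at $p_j\in\mathbb R$ and customer $i$ at $p^i\in\mathbb R$, and sites are distinct. The facilities of Firm A are always open. The rules are those of Arbib et al. (2020).

**Assumption 1.** Each open facility $j$ charges one price $\pi_j\ge 0$ to all its customers.

**Assumption 2.** Customer $i$ uses an open facility $j$ of minimum *total cost* $\pi_j+|p^i-p_j|$. We call any such facility *cheapest* for $i$.

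**Assumption 3.** Among cheapest facilities, a customer prefers Firm B to Firm A and, within a firm, a nearest facility.

**Problem 1.** Given the positions, the prices of Firm A and opening costs $c_j$ for $j\in F_B$, choose which sites of $F_B$ to open and their prices so as to maximize the utility $B$, that is, the payments received by Firm B minus its opening costs.

Arbib et al. also require a firm to select a non-dominated price vector among its optimal ones. This does not change the optimal value and plays no role here.

**Observation 1.** Suppose that all prices of Firm A and all opening costs are zero. Then $B$ is the sum of the prices paid by *all* customers. Moreover, each customer pays the highest price among its cheapest facilities: at equal total cost a nearer facility has a higher price, and no price of Firm B is below those of Firm A.

## 4. One-dimensional metric problem, $|F_A|=2$

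The following problem is $\mathcal{NP}$-complete (Karp, 1972; Garey & Johnson, 1979, problem SP12).

**Partition.** Given positive integers $a_1,\dots,a_n$, is there a sign vector $s\in\{-1,+1\}^n$ with $\sum_k s_ka_k=0$?

We call such a vector *balanced*. Sums over $k$ run from $1$ to $n$. Put

$$
D=\sum_k 2k\,a_k,\qquad K=D+\sum_k(4k^2-1)\,a_k,
$$

and define an instance $\mathcal P$ of Problem 1 as follows.

- The sites are $-1,0,\dots,n$, at positions $p_{-1}=-D$, $p_0=0$ and $p_k=p_{k-1}+(2k+1)a_k$ for $k\ge1$.
- Firm A owns the two end sites, with $\pi_{-1}=\pi_n=0$. Firm B owns sites $0,\dots,n-1$ and has no opening costs.
- Customer $0$ is at site $0$. For $k=1,\dots,n$, customer $k$ is at $p^k=p_{k-1}+a_k$. It thus lies between sites $k-1$ and $k$, at distance $a_k$ from the former and $2ka_k$ from the latter.

Both lemmas below use the same identity. Take real numbers $u_0,\dots,u_n$ with $u_n=0$, and a sign vector $s$. Let $v_k=u_{k-1}$ if $s_k=+1$, and $v_k=u_k$ if $s_k=-1$. In either case,

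$$
2v_k+(2k-1)u_{k-1}-(2k+1)u_k=(2k+s_k)(u_{k-1}-u_k).
$$

When we sum over $k$, the second and third terms telescope to $u_0$. Adding $u_0$ to both sides gives

$$
2\Big(u_0+\sum_k v_k\Big)=u_0+\sum_k(2k+s_k)(u_{k-1}-u_k). \tag{1}
$$

**Lemma 1.** *Every decision of Firm B in $\mathcal P$ satisfies $2B\le K$. If equality holds, a balanced sign vector exists.*

**Proof.** Fix any set of open sites and any prices. For $k=0,\dots,n$, let

$$
u_k=\min_{j\text{ open}}\{\pi_j+|p_k-p_j|\}
$$

be the least total cost of service from position $p_k$. The two facilities of Firm A give $u_n=0$ and $u_0\le D$. Customer $0$ pays a price of at most $u_0$.

Let customer $k\ge1$ use facility $j$, at total cost $t$. The triangle inequality gives

$$
t\le u_{k-1}+a_k\qquad\text{and}\qquad t\le u_k+2ka_k. \tag{2}
$$

- If $j\le k-1$, set $s_k=+1$. Here $t=\pi_j+(p_{k-1}-p_j)+a_k$, so $t\ge\pi_j+a_k$ and $t\ge u_{k-1}+a_k$. By (2), $\pi_j\le u_{k-1}$ and $u_{k-1}-u_k\le(2k-1)a_k$.
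- If $j\ge k$, set $s_k=-1$. Here $t\ge\pi_j+2ka_k$, so $\pi_j\le u_k$ by (2). Also, $u_{k-1}-u_k\le p_k-p_{k-1}=(2k+1)a_k$ by the triangle inequality.

In both cases customer $k$ pays at most $v_k$, and

$$
u_{k-1}-u_k\le(2k-s_k)a_k. \tag{3}
$$

Since $2k+s_k\ge1$ and $(2k+s_k)(2k-s_k)=4k^2-1$, identity (1) yields

$$
2B\le u_0+\sum_k(2k+s_k)(u_{k-1}-u_k)\le D+\sum_k(4k^2-1)a_k=K. \tag{4}
$$

If $2B=K$, then $u_0=D$ and every inequality (3) is tight. Summing these equalities gives $D=u_0=D-\sum_k s_ka_k$, so $s$ is balanced. □

**Lemma 2.** *If a balanced sign vector $s$ exists, Firm B can achieve $2B=K$ in $\mathcal P$.*

**Proof.** Open all sites and, starting from $\pi_n=0$, set

$$
\pi_{k-1}=\pi_k+(2k-s_k)a_k,\qquad k=n,\dots,1. \tag{5}
$$

The prices of Firm B are positive, and $\pi_0=D-\sum_k s_ka_k=D$.

The prices at any two consecutive sites, including $-1$ and $0$, differ by at most the distance between them. So a customer gains nothing by travelling past a site. Hence site $0$ is cheapest for customer $0$, and at least one of the sites $k-1$, $k$ is cheapest for customer $k\ge1$. The total costs at these two sites differ by

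$$
(\pi_{k-1}+a_k)-(\pi_k+2ka_k)=(1-s_k)a_k\ge0.
$$

Thus site $k$ is always cheapest for customer $k$, and so is site $k-1$ when $s_k=+1$.

Now apply (1) with $u_k=\pi_k$. By Observation 1, customer $0$ pays at least $u_0$ and customer $k$ pays at least $v_k$. Therefore

$$
2B\ge\pi_0+\sum_k(2k+s_k)(2k-s_k)a_k=K, \tag{6}
$$

and Lemma 1 gives equality. □

**Theorem 3** (Arbib et al., 2020, Theorem 13). *Problem 1 is $\mathcal{NP}$-hard with $|F_A|=2$ and no opening costs. This holds even if both prices of Firm A are zero and all other sites and all customers lie at integer points between its two facilities.*

**Proof.** The instance $\mathcal P$ has the stated form. It has $n+2$ sites and $n+1$ customers, at integer positions of absolute value at most $K=O(n^2\sum_k a_k)$, so it can be built in polynomial time. By Lemmas 1 and 2, Firm B can achieve $B\ge K/2$ if and only if the Partition instance has a solution. □

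The printed statement of Theorem 13 reads $|F_B|=2$. This is a misprint for $|F_A|=2$, as the abstract, introduction and construction of that paper all show.

*Simple numerical example.* For $a=(1,2,3)$ we have $D=28$ and $K=166$. Firm A is at $-28$ and $34$, Firm B at $0,3,13$, and the customers at $0,1,5,16$. Both balanced vectors reach $K/2=83$:

| $s$ | $\pi_0,\pi_1,\pi_2$ | Prices paid by customers $0,1,2,3$ | $B$ |
|---|---|---|---|
| $(+,+,-)$ | $28,27,21$ | $28,28,27,0$ | $83$ |
| $(-,-,+)$ | $28,25,15$ | $28,25,15,15$ | $83$ |

## 5. Optimal value and tie-breaking

This section is not needed for Theorem 3. Let $\mu=\min_s|\sum_k s_ka_k|$, the minimum being taken over all sign vectors.

**Proposition 4.** *The optimal utility of $\mathcal P$ is $(K-\mu)/2$, and it is attained by positive integer prices.*

**Proof.** In the proof of Lemma 1, let $e_0=D-u_0\ge0$ and let $e_k\ge0$ be the slack in (3). Then $e_0-\sum_k e_k=\sum_k s_ka_k$, and the first inequality of (4) gives

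$$
K-2B\ge e_0+\sum_k(2k+s_k)e_k\ge e_0+\sum_k e_k\ge\Big|\sum_k s_ka_k\Big|\ge\mu.
$$

Conversely, reversing all signs if necessary, choose $s$ with $\sum_k s_ka_k=\mu$ and use the prices (5). Then $0<\pi_0=D-\mu\le D$. The argument of Lemma 2 therefore still applies, and (6) becomes $2B\ge K-\mu$. □

**Corollary 5.** *With $|F_A|=2$ and no opening costs, deciding whether Firm B can exceed a given utility is $\mathcal{NP}$-hard under any rule for choosing among cheapest facilities.*

**Proof.** The upper bound in Proposition 4 does not use Assumption 3. So if no balanced vector exists, then $2B\le K-1$ under any rule.

If one exists, we use a standard perturbation: multiply the prices (5) by $1-\varepsilon$, where $0<\varepsilon<1/K$. The total cost at each facility $j$ falls by $\varepsilon\pi_j$; this includes the facilities of Firm A, whose prices are zero. A facility that was cheapest for a customer is now strictly better for that customer than every facility of lower price. Each customer thus pays at least $1-\varepsilon$ times what it paid under Assumption 3, and $2B\ge(1-\varepsilon)K>K-1$. □

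## 6. Conclusions

We reproved the $\mathcal{NP}$-hardness of pricing on a line against two rival facilities with no opening costs. The gap lengths are chosen so that the two directions in which a customer can travel give the same bound, through $(2k+1)(2k-1)=4k^2-1$. A single inequality then covers every decision of Firm B, and its equality case is Partition.

Like the reduction from 0-1 Knapsack, ours relies on coordinates written in binary, so it does not establish strong $\mathcal{NP}$-hardness. The algorithms of Arbib et al. (2020) for one rival facility are separate results and are not treated here.
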